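\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sect}[1]{\bigskip\begin{center}{\bf #1}\end{center}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Pxy}{P_\theta^{x,y}}
\newcommand{\Exy}{E_\theta^{x,y}}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large THE ASYMPTOTIC EFFICIENCY OF RANDOMIZED PREDICTION SETS WITH EXACT CONDITIONAL COVERAGE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Kabaila and Syuhada (2010) find, to order $n^{-1}$, the expected length of an improved prediction interval whose coverage, conditional on the last $p$ of $n$ observations, is $1-\alpha+O(n^{-3/2})$. We ask what it costs to make this coverage exactly $1-\alpha$. We consider one-step-ahead prediction for Markov models with normal or Student $t$ innovations (known degrees of freedom $\nu>2$), whose location and squared scale are polynomials in the parameter. We assume algebraic identifiability, geometric ergodicity and a regular score on an open set of parameter values. We then construct a randomized prediction set whose conditional coverage is exactly $1-\alpha$ for all parameter values and all initial values. For parameters in this open set, apart from an event whose probability is eventually below $\exp(-n^{1/100})$, the prediction set is an interval with the same expected length, to order $n^{-1}$, as the improved interval. The assumptions hold for finite-variance ARCH($p$) processes with positive coefficients, and for causal Student $t$ autoregressions with nonzero coefficients. For a causal Gaussian AR($p$) process with given initial values the answer is different. Exact coverage then multiplies the asymptotic length by at least $1/|\beta_p|$, where $\beta_p$ is the last autoregressive coefficient. For this model, and for ARCH($p$) with $p\ge2$ and given initial values, no exact prediction interval is bounded with probability one.

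\sect{1. INTRODUCTION}

\noindent We observe $Y_1,\ldots,Y_n$, with $n>2p$, and wish to predict $Y_{n+1}$. Write $Y^{(t)}=(Y_{t-p+1},\ldots,Y_t)$ and suppose that
\begin{equation}\label{model}
Y_t=m(\theta,Y^{(t-1)})+v(\theta,Y^{(t-1)})^{1/2}\,\varepsilon_t\qquad(t>p),
\end{equation}
where $\theta$ lies in an open set $\Omega\subset\R^d$. The $\varepsilon_t$ are independent of each other and of $Y^{(p)}$. Their density $\varphi$ is standard normal, or Student $t$ with known degrees of freedom $\nu>2$. The functions $m(\theta,x)$ and $v(\theta,x)$ are polynomials in $\theta$ whose coefficients are $C^\infty$ in $x$, and $\inf_xv(\theta,x)$ is bounded away from zero on compact subsets of $\Omega$. We write $f(\,\cdot\,;\theta,x)$ for the density of $Y_t$ given $Y^{(t-1)}=x$.

Our examples have
\[
m(\theta,Y^{(t-1)})=\beta_0+\sum_{i=1}^p\beta_iY_{t-i},\qquad
v(\theta,Y^{(t-1)})=\gamma_0+\sum_{i=1}^p\gamma_iY_{t-i}^2 .
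\]
In the AR--ARCH($p$) model every $\gamma_i$ ranges over $(0,\infty)$, and each $\beta_i$ either ranges over $\R$ or is fixed at zero. Fixing all the $\beta_i$ at zero gives the ARCH($p$) model. In the AR($p$) model $v=\gamma_0\in(0,\infty)$, the coefficients $\beta_1,\ldots,\beta_p$ range over $\R$, and $\beta_0$ is free or zero.

A prediction set $\cC\subset\R$ depends measurably on the data and on independent random numbers. Its Lebesgue measure is $|\cC|$. For given $\alpha\in(0,1)$, the goal in this literature is
\begin{equation}\label{aim}
P_\theta\big(Y_{n+1}\in\cC\,\big|\,Y^{(n)}=y\big)=1-\alpha\quad\text{for all $\theta$ and $y$}.
\end{equation}
For the reasons for conditioning, see Phillips (1979) and Kabaila (1999). Let $\Pxy$ denote probability conditional on both $Y^{(p)}=x$ and $Y^{(n)}=y$. Under $\Pxy$, the vector $(Y_{p+1},\ldots,Y_{n-p})$ has density proportional to $\prod_{t=p+1}^nf(Y_t;\theta,Y^{(t-1)})$, and $Y_{n+1}$ is independent of it, with density $f(\,\cdot\,;\theta,y)$. If the coverage is $1-\alpha$ under every $\Pxy$, then \eqref{aim} holds for every initial distribution, including the stationary one.

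The standard routes to exact prediction use a pivot or condition on a sufficient statistic (Tian, Nordman and Meeker, 2022). For ARCH models, the solutions of \eqref{aim} known to us are approximate. The estimative interval has coverage error $O(n^{-1})$. The corrections of Barndorff-Nielsen and Cox (1996), Vidoni (2004) and Kabaila and Syuhada (2008, 2010) reduce this to $O(n^{-3/2})$, and bootstrap calibration (Beran, 1990) also reduces the order of the error. The conformal intervals of Dai, Wu and Politis (2026) for Markov processes are conditionally valid in the limit.

Kabaila and Syuhada (2010) also determine the efficiency of the corrected procedures. Abbreviate $f(\,\cdot\,;\theta,y)$ to $f$. Let $z_\alpha$ be its $1-\alpha$ quantile, and $[\ell_\alpha,u_\alpha]$ its shortest interval of probability $1-\alpha$. Let $I(\theta)$ be the information per observation. For any of these three endpoints $e=e(\theta,y)$, put
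\[
\kappa(e)=-\frac{f'(e)}{2f(e)}\,\Big(\frac{\partial e}{\partial\theta}\Big)^{T}I(\theta)^{-1}\,\frac{\partial e}{\partial\theta}.
\]
They show that, to order $n^{-1}$, the improved limit has conditional mean $z_\alpha+\kappa(z_\alpha)/n$ and the improved interval has conditional mean length
\begin{equation}\label{KS}
u_\alpha-\ell_\alpha+\{\kappa(u_\alpha)-\kappa(\ell_\alpha)\}/n ,
\end{equation}
whatever the conditional bias of the efficient estimator used.

The present paper asks whether \eqref{aim} can be met exactly at this length. Section 2 shows that it cannot for a Gaussian autoregression with given initial values: even the leading term of \eqref{KS} is lost. Section 3 states the main result. Under an algebraic identifiability condition and standard regularity conditions, \eqref{aim} can be met exactly, with mean length \eqref{KS} once an event of superpolynomially small probability is set aside. Of the four models obtained by combining AR or AR--ARCH with normal or $t$ innovations, the other three satisfy these conditions on explicit parameter sets. The proof, in Sections 4--6, uses neither sufficiency nor time reversibility.

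The main result is an existence theorem for one-step-ahead prediction. The set is randomized, it is trivial for small $n$, and on the exceptional event it need not be a bounded interval. For ARCH($p$) with $p\ge2$, Section 2 shows that some exceptional event is unavoidable if coverage is to be exact for given initial values.

Several ingredients are borrowed. Wijsman (1958) and Linnik (1968) use differential operators to construct similar tests in exponential families with polynomial constraints. Unbiased linear estimating equations go back to Durbin (1960). Equations obtained by integration by parts are used by Almeida and Gidas (1993), and Ebner et al.\ (2023) show how such equations can be made efficient. We also use the equation of Stein (1986) and the unbiased estimation of polynomials in means by polarization (Halmos, 1946). The random choice of a stage in Section 5 resembles the debiasing device of Rhee and Glynn (2015).

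\sect{2. OBSTRUCTIONS TO EXACT COVERAGE FOR GIVEN INITIAL VALUES}

\noindent For $w=(w_{-p},\ldots,w_p)$ define
\[
s_\theta(w)=\frac{\partial}{\partial w_0}\sum_{i=0}^p\log f\big(w_i;\theta,(w_{i-p},\ldots,w_{i-1})\big).
\]
Under $\Pxy$, the derivative of the log density of the data with respect to $Y_t$, $p<t\le n-p$, is $s_\theta(Y_{t-p},\ldots,Y_{t+p})$. The conditional law of the data therefore depends on $\theta$ only through $s_\theta$. It is well known that different Markov processes can have the same law given their endpoints (Fitzsimmons, 1998). Together with analytic continuation, this has strong consequences for prediction.

\medskip
\noindent{\bf Theorem 1.} {\it Fix $n>2p$, $x$ and $y$. Suppose that $\Pxy(Y_{n+1}\in\cC)=1-\alpha$ for all $\theta$ in some nonempty open subset of $\Omega$.

(a) Consider the Gaussian AR($p$) model and any $\theta\in\Omega$ with $\beta_p\ne0$. Let $G$ be an event determined by the data and the random numbers, with $\epsilon=\Pxy(G^c)<1-\alpha$. Then
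\[
\Exy\big(|\cC|\,1_G\big)\ \ge\ \frac{2\gamma_0^{1/2}}{|\beta_p|}\,\Phi^{-1}\Big(1-\frac{\alpha+\epsilon}{2}\Big).
\]

(b) Consider the Gaussian AR($p$) model, or the AR--ARCH($p$) model with $p\ge2$ and either innovation law. Then $\Pxy(|\cC|=\infty)>0$ for every $\theta\in\Omega$.}

\medskip
\noindent{\it Proof.} We first show that the coverage is real analytic in $\theta$. For the Gaussian AR model this is the usual property of exponential families. For the AR--ARCH model, fix a real parameter value, with location and squared scale functions $m$ and $v$. Since all $\gamma_i>0$, every complex $\theta$ within a small distance $\epsilon_0$ of this value satisfies, for all $x'$,
\[
|v(\theta,x')/v(x')-1|\le C\epsilon_0,\qquad |m(\theta,x')-m(x')|\le C\epsilon_0v(x')^{1/2}.
\]
Hence $|f(z;\theta,x')|\le Cv^{-1/2}\varphi\{(z-m)/(2v^{1/2})\}$, which is a multiple of a bounded transition density. By domination, the two integrals whose ratio is the coverage are analytic. As $\Omega$ is connected, in both models the coverage equals $1-\alpha$ on all of $\Omega$.

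(a) Write the model as $\sum_{j=0}^pa_jY_{t-j}-c=\varepsilon_t$, with $a_0=\gamma_0^{-1/2}$ and $a_j=-\beta_ja_0$. Then
\[
s_\theta(w)=c\sum_ia_i-\sum_{i,j}a_ia_jw_{i-j}.
\]
This is unchanged when $(a_0,\ldots,a_p,c)$ is replaced by ${\rm sign}(a_p)(a_p,\ldots,a_0,c)$. Let $\theta^*\in\Omega$ be the new parameter. Its innovation standard deviation is $\sigma^*=\gamma_0^{1/2}/|\beta_p|$. The data have the same conditional law under $\theta$ and $\theta^*$, so
\begin{equation}\label{flip}
1-\alpha=\Exy\int_\cC f(z;\theta^*,y)\,dz .
\end{equation}
The integral is at most $1_{G^c}+H(|\cC|1_G)$, where $H(u)=2\Phi\{u/(2\sigma^*)\}-1$. Since $H$ is concave and increasing on $[0,\infty)$, Jensen's inequality gives (a).

(b) The conditional laws of the data are all equivalent to Lebesgue measure. So if (b) fails for one $\theta$, then $|\cC|<\infty$ almost surely under every absolutely continuous law.

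In the Gaussian AR model, let $\beta_p\to0$ in \eqref{flip}. The law of the data converges in total variation, while the integral is at most $\min(1,|\cC|/\sigma^*)\to0$. This is a contradiction.

In the AR--ARCH model, take all $\beta_i=0$ and all $\gamma_i=\gamma\to\infty$. After multiplication by a constant depending on $\gamma$, the density of the data increases pointwise to
\begin{equation}\label{limit}
\prod_{t=p}^{n-1}\big(1+|Y^{(t)}|^2\big)^{-1/2}.
\end{equation}
This function is integrable. Indeed, put $N=n-2p$ and $A_i=(1+Y_{p+i}^2)^{1/2}$. Because $p\ge2$, the product has a factor with $t=p+i$ for each $1\le i\le N+1$, and this factor is at most $A_{i-1}^{-(i-1)/N}A_i^{-1+(i-1)/N}$. Thus \eqref{limit} is at most $\prod_{i=1}^NA_i^{-1-1/N}$. It follows that the law of the data converges in total variation. The probability of $\cC$ under the law of $Y_{n+1}$ is at most $\min\{1,\varphi(0)\gamma^{-1/2}|\cC|\}\to0$, which is again a contradiction. \done

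A causal autoregression has $|\beta_p|<1$. For example, take a Gaussian AR(1) process with coefficient $0.1$ and a given initial value. However large $n$ is, and even after an event of vanishing probability is discarded, an exact set is asymptotically at least ten times as long as the improved interval. This is so even if exact coverage is demanded only near the true parameter. Theorem 1 makes no assertion about a stationary process conditioned on $Y^{(n)}$ alone.

\sect{3. EFFICIENCY RESULT FOR EXACT PREDICTION SETS}

\noindent The obstruction in Theorem 1(a) arises because $s_\theta$ determines $\theta$ only up to a choice of roots. We now require that it determine $\theta$ rationally.

Under \eqref{model} we can write $s_\theta=r_\theta/q_\theta$, where $q_\theta>0$ and $r_\theta$ are polynomials in $\theta$ with coefficients that are smooth in $w$. Put $b(\theta)=(q_\theta,r_\theta)$, and let $\cB$ be a finite-dimensional space of pairs of smooth functions that contains every $b(\theta)$. We assume that these choices can be made so that the following hold on a nonempty open set $\Omega_0\subset\Omega$.

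\begin{itemize}
\item[(A1)] For $\theta\in\Omega_0$, every $(q,r)\in\cB$ with $r=qs_\theta$ is a multiple of $b(\theta)$.
\item[(A2)] There are homogeneous polynomial maps $\Lambda_0:\cB\to\R$ and $\Lambda_1:\cB\to\R^d$, of the same degree, such that $\Lambda_0(b(\theta))\ne0$ and $\Lambda_1(b(\theta))=\theta\,\Lambda_0(b(\theta))$ for $\theta\in\Omega_0$.
\item[(B)] For each compact $K\subset\Omega_0$ there are $C<\infty$, $\varrho<1$, $\zeta>2$ and a continuous $V\ge1$ with the following properties, for all $\theta\in K$. The chain $\{Y^{(t)}\}$ has a stationary law $\pi_\theta$ with $\int V\,d\pi_\theta\le C$. Its law $j$ steps after a start at $x$ is within $CV(x)\varrho^j$ of $\pi_\theta$ in total variation. The score of one stationary transition has $\zeta$th absolute moment at most $C$ and positive definite covariance matrix $I(\theta)$.
\end{itemize}
The identity in (A2) is polynomial in $\theta$, so it holds on all of $\Omega$.

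\medskip
\noindent{\bf Theorem 2.} {\it Suppose that model \eqref{model} satisfies (A1), (A2) and (B). There are randomized prediction sets $\cC_n$, and events $G_n$ on which $\cC_n$ is a bounded interval, with the following properties.

(a) $\Pxy(Y_{n+1}\in\cC_n)=1-\alpha$ for all $n>2p$, $\theta\in\Omega$ and $x,y\in\R^p$.

(b) For $\theta\in\Omega_0$ and $x,y\in\R^p$, we have $\Pxy(G_n^c)\le\exp(-n^{1/100})$ for all large $n$, and
\[
\Exy\big(|\cC_n|\,1_{G_n}\big)=u_\alpha-\ell_\alpha+\{\kappa(u_\alpha)-\kappa(\ell_\alpha)\}/n+o(n^{-1}).
\]
Part (b) holds locally uniformly in $(\theta,x,y)$. It also holds for the stationary process conditioned on $Y^{(n)}=y$ alone.

There is also a one-sided version with the same coverage and the same bound for $G_n^c$. In it, $\cC_n=(-\infty,z_n]$ on $G_n$ and $\Exy(z_n1_{G_n})=z_\alpha+\kappa(z_\alpha)/n+o(n^{-1})$.}

\medskip
\noindent{\bf Proposition 1.} {\it Conditions (A1), (A2) and (B) hold in the following cases.

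(i) The AR--ARCH($p$) model, with normal or $t$ innovations, and
\[
\Omega_0=\Big\{\theta:\Big(\sum_{i=1}^p|\beta_i|\Big)^2+E(\varepsilon_t^2)\sum_{i=1}^p\gamma_i<1\Big\}.
\]
For ARCH($p$) this is the usual condition for a finite stationary variance.

(ii) The AR($p$) model with $t$ innovations, where $\Omega_0$ consists of the causal parameter values with $\beta_1,\ldots,\beta_p$ all nonzero.}

\medskip
\noindent{\it Proof.} Let $m_i$ and $v_i$ be the values of $m$ and $v$ at $(w_{i-p},\ldots,w_{i-1})$, and put $e_i=w_i-m_i$. In each case we give a polynomial $q_\theta(w)$, of degree not depending on $\theta$, that is the denominator of $s_\theta$ in lowest terms when $\theta\in\Omega_0$. We let $\cB$ consist of all pairs of polynomials in $w$ of at most this degree. If $r=qs_\theta$ then $q_\theta$ divides $q$, which gives (A1). We use the fact that a strictly positive quadratic polynomial is irreducible over $\R$.

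For (A2) it is enough to recover $\theta$ from the coefficients of $b(\theta)/q_\theta(0)$ by rational operations with denominators that do not vanish on $\Omega_0$. One then clears denominators and homogenizes.

For normal innovations,
\[
s_\theta=-\frac{e_0}{v_0}+\sum_{i=1}^p\Big(\frac{\beta_ie_i-\gamma_iw_0}{v_i}+\frac{\gamma_iw_0e_i^2}{v_i^2}\Big),\qquad q_\theta=v_0\prod_{i=1}^pv_i^2 .
\]
The $v_i$ involve different sets of variables, $v_0$ does not divide $e_0$, and $v_i$ does not divide $w_0e_i^2$. So $q_\theta$ is the denominator in lowest terms. The coefficient of $w_{-j}^2$ in $q_\theta/q_\theta(0)$ is $(\gamma_j+2\sum_{i>j}\gamma_i)/\gamma_0$ for $1\le j\le p$. This recovers every $\gamma_j/\gamma_0$. Next,
\[
\frac{\partial s_\theta}{\partial w_p}=\frac{\beta_p}{v_p}+\frac{2\gamma_pw_0e_p}{v_p^2},\qquad
\frac{\partial^2s_\theta}{\partial w_p^2}=\frac{2\gamma_pw_0}{v_p^2}.
\]
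The second expression, at $w_0=1$, recovers $\gamma_0$. The first recovers $\beta_p$ at $w_0=0$, and then $m_p$ at any point with $w_0\ne0$. Finitely many such points give all the $\beta_i$.

For $t$ innovations, put $\Delta_i=\nu v_i+e_i^2$. Then
\[
s_\theta=\frac\nu2\sum_{i=1}^p\frac{\partial v_i/\partial w_0}{v_i}-\frac{\nu+1}2\sum_{i=0}^p\frac{\partial\Delta_i/\partial w_0}{\Delta_i}.
\]
Take $q_\theta=\prod_{i=0}^p\Delta_i\prod_{i=1}^pv_i$ in case (i), and $q_\theta=\prod_{i=0}^p\Delta_i$ in case (ii). No two of these factors are proportional, and on $\Omega_0$ each corresponding numerator is nonzero and of degree at most one. So $q_\theta$ is again the denominator in lowest terms. Only the factor $\Delta_p$ involves $w_p$. Writing $q_\theta=c_2w_p^2+c_1w_p+c_0$, we therefore have $c_2>0$, $m_p=-c_1/(2c_2)$ and $\nu v_p=c_0/c_2-m_p^2$. Evaluation at finitely many points recovers $\theta$.

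It remains to check (B). Uniformly on $K$,
\[
E_\theta\big(|Y^{(p+j)}|^2\,\big|\,Y^{(p)}=x\big)\le C+C\varrho^j|x|^2 .
\]
In case (ii) this follows from causality. In case (i), the Cauchy--Schwarz inequality bounds $E(Y_t^2\mid Y^{(t-1)})$ by a constant plus a combination of the $Y_{t-i}^2$ whose nonnegative weights have sum less than one. For $j\ge p$, the $j$-step density is bounded below on compact sets, uniformly on $K$. A skeleton chain thus satisfies drift and minorization conditions with uniform constants. Harris' theorem, in the quantitative form of Hairer and Mattingly (2011), gives the ergodicity statements with $V=1+|x|^2$.

The score is bounded by $C(1+\varepsilon_t^2)$ for normal innovations, and by $C$ for $t$ innovations, in case (i). In case (ii) it is bounded by $C(1+|Y^{(t-1)}|)$, which has uniformly bounded stationary moments of any order below $\nu$. Finally, if $c^T$ times the score vanishes almost everywhere, then $c^T\partial m/\partial\theta$ and $c^T\partial v/\partial\theta$ vanish identically, so $c=0$. \done

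\sect{4. ESTIMATING EQUATIONS WITH NO CONDITIONAL BIAS}

\noindent From now on we assume (A1), (A2) and (B). We fix compact sets $K\subset\Omega_0$ and $K'\subset\R^p$, and a number $\eta>0$. The symbol $E_\theta$ without superscripts or conditioning refers to the stationary process.

By (B), the $\beta$-mixing coefficients of this process are $O(\varrho^j)$ uniformly on $K$. Also, $\pi_\theta$ is continuous in total variation, being a uniform limit of $j$-step laws. The $p$-step density is bounded, positive and continuous, so $\pi_\theta$ has a positive density $\pi_\theta(y)$ that is continuous in $(\theta,y)$. Uniform integrability shows that $I(\theta)$ is continuous.

\medskip
\noindent{\bf Lemma 1.} {\it Uniformly for $\theta\in K$ and $x,y\in K'$, the law of $(Y_t:n^{1/2}\le t\le n-n^{1/2})$ under $\Pxy$ is within $O(\varrho^{\sqrt n})$ of its stationary law in total variation. The same holds for the stationary process given $Y^{(n)}=y$.}

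\medskip
\noindent{\it Proof.} Given only $Y^{(p)}=x$, this follows from (B). Let $f_j(y;x')$ be the $j$-step density and $t'$ the last time in the range. Conditioning also on $Y^{(n)}=y$ multiplies the law by $f_{n-t'}(y;Y^{(t')})/f_{n-p}(y;x)$. For a stationary start the denominator is $\pi_\theta(y)$. Since $f_p$ is bounded, $|f_j(y;x')-\pi_\theta(y)|\le C\min\{1,V(x')\varrho^j\}$ for $j\ge p$. For large $n$ the multiplier is therefore bounded, and its stationary mean distance from $1$ is $O(\varrho^{\sqrt n})$. \done

A {\it block} is a string of $L+p$ consecutive observations, where $L>p$. Its {\it ends} are its first $p$ and last $p$ observations, and the others form its {\it interior}. We use consecutive blocks, each sharing an end with the next. Let $\Pi_\theta$ be the product of the $L$ transition densities in a block. No transition density involves two interiors, and this gives the following property of every $\Pxy$ and of the stationary process.

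\begin{itemize}
\item[(M)] Given all observations outside the interiors of a collection of blocks, these interiors are independent, each with density proportional to its $\Pi_\theta$.
\end{itemize}

\noindent{\bf Lemma 2.} {\it There are a length $L$, a bounded vector statistic $T$ of a block, linear subspaces $W_\theta$, and homogeneous polynomial maps $\Gamma_0$ (scalar) and $\Gamma_1$ (with values in $\R^d$) of the same degree, such that:

(i) For every $\theta\in\Omega$, $E_\theta(T\mid{\rm ends})\in W_\theta$, and $\Gamma_1=\theta\,\Gamma_0$ on $W_\theta$.

(ii) On $K$, $\tau_\theta=E_\theta T$ is continuous and $\Gamma_0(\tau_\theta)\ne0$.

(iii) Put $\Theta=\Gamma_1/\Gamma_0$, so that $\Theta(\tau_\theta)=\theta$ on $K$. Let $\bar T$ be the average of $T$ over $N$ consecutive blocks, and let $\xi=\Theta'(\tau_\theta)(\bar T-\tau_\theta)$. Then
\[
\big|NL\,E_\theta(\xi\xi^T)-I(\theta)^{-1}\big|\le\eta\quad\text{for all $N$ and all $\theta\in K$}.
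\]}

\noindent{\it Proof.} For an interior position $t$, a function $h\in C_c^\infty(\R^{L+p})$ of the block, and $(q,r)\in\cB$, define
\[
D_{t,h}(q,r)=\frac{\partial(qh)}{\partial Y_t}+rh ,
\]
with $q$ and $r$ evaluated at $(Y_{t-p},\ldots,Y_{t+p})$. This is a bounded random linear functional on $\cB$. Integration by parts gives, for every $\theta\in\Omega$,
\begin{equation}\label{parts}
E_\theta\{D_{t,h}(q,r)\mid{\rm ends}\}=E_\theta\{h\,(r-qs_\theta)\mid{\rm ends}\}.
\end{equation}
This vanishes when $(q,r)=b(\theta)$.

\smallskip
{\it Step 1: the block length.} Let $U=\partial\log\Pi_\theta/\partial\theta$, which has stationary mean zero and covariance $LI(\theta)$. The strong mixing coefficient between the $j$th transition and the pair of ends is $O(\varrho^j+\varrho^{L-j})$. We use the inequality of McLeish (1975, Lemma 2.1): if $X$ and a $\sigma$-field $\mathcal G$ have strong mixing coefficient $a$, then $\|E(X\mid\mathcal G)-EX\|_2\le5a^{1/2-1/\zeta}\|X\|_\zeta$. Summing over $j$ gives $\|E_\theta(U\mid{\rm ends})\|_2=O(1)$, uniformly in $L$ and $\theta\in K$.

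Hence $U^\circ=U-E_\theta(U\mid{\rm ends})$ has covariance $LI(\theta)+O(1)$. For large $L$, put $U^*=({\rm var}\,U^\circ)^{-1}U^\circ$. Then $E_\theta(U^*U^T)={\rm Id}$ and $\|U^*-(LI)^{-1}U\|_2=O(L^{-1})$. Given $\epsilon\in(0,1)$, we fix $L$ so that this norm is less than $\epsilon L^{-1/2}$ on $K$.

\smallskip
{\it Step 2: a preliminary estimator.} Choose a basis of $\cB$. For $\theta\in K$, the stationary density of a block is positive. By \eqref{parts} and (A1), the common kernel of all the functionals $E_\theta D_{t,h}$ is then $\R b(\theta)$. By continuity and compactness, we can take finitely many $D_{t,h}$ as the rows of a random matrix $M$ such that $M_\theta=E_\theta M$ has kernel $\R b(\theta)$ for every $\theta\in K$.

If a matrix $M$ satisfies $Mb(\theta)=0$, for any $\theta\in\Omega$, then the adjugate ${\rm adj}(M^TM)$ is a multiple of $b(\theta)b(\theta)^T$. The multiple is nonzero when the kernel of $M$ is one-dimensional. Let the vector $e_*$ represent the functional $(q,r)\mapsto q(0)$, so that $e_*^Tb(\theta)>0$. Put
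\[
A_j(M)=\Lambda_j\big({\rm adj}(M^TM)\,e_*\big),\qquad j=0,1.
\]
These polynomials are homogeneous of the same degree. By (A2), $A_1(M)=\theta A_0(M)$ whenever $Mb(\theta)=0$, and $A_0(M_\theta)\ne0$ on $K$. Write $\widetilde\Theta=A_1/A_0$.

\smallskip
{\it Step 3: a nearly efficient equation.} Fix $\theta\in K$. We claim that the variables $D_{t,h}(b(\theta))$ span a dense subspace of $\{X\in L^2:E_\theta(X\mid{\rm ends})=0\}$. Suppose that $X$ in this space is orthogonal to them all. With $\pi_\theta$ evaluated at the first end, this says that
\[
\int X\pi_\theta\,\frac{\partial(q_\theta h\Pi_\theta)}{\partial Y_t}=0 .
\]
The function $q_\theta h\Pi_\theta$ ranges over all of $C_c^\infty$. So the locally integrable function $X\pi_\theta$ has zero distributional derivative in every interior coordinate. Thus $X$ is a function of the ends, and $X=0$, proving the claim.

Given $\epsilon'>0$, we now find $\R^d$-valued polynomials $P_j$ such that a finite sum $\Psi(\theta)=\sum_jP_j(\theta)D_{t_j,h_j}(b(\theta))$ satisfies, for all $\theta\in K$,
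\begin{equation}\label{psi}
\|\Psi(\theta)-(LI)^{-1}U\|_2<\epsilon L^{-1/2},\qquad
\big|E_\theta\{\Psi(\theta)U^T\}-{\rm Id}\big|<\epsilon' .
\end{equation}
At one value of $\theta$, constant $P_j$ suffice, because we can approximate $U^*$. The same constants work in a neighbourhood, by continuity. Both inequalities define convex sets of values of $\Psi(\theta)$, so a partition of unity gives continuous $P_j$ that work on $K$. Uniform approximation on $K$ then gives polynomials.

\smallskip
{\it Step 4: definition of $T$ and $\Gamma$.} Regard $\Psi$ as a random polynomial, of degree at most $k_0\ge1$, identified with its vector of coefficients. Put
\[
T=(1,M,\Psi),\qquad W_\theta=\{(c,M,\Psi):Mb(\theta)=0,\ \Psi(\theta)=0\},
\]
\[
\Gamma_0=cA_0^{k_0},\qquad \Gamma_1=cA_0^{k_0-1}A_1+A_0^{k_0}\,\Psi(A_1/A_0).
\]
Both are homogeneous polynomials in $(c,M,\Psi)$ of degree $1+k_0\deg A_0$. Parts (i) and (ii) follow from \eqref{parts} and Step 2.

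We have $\Theta=\widetilde\Theta+\Psi(\widetilde\Theta)/c$. The integral of $\Psi(\theta)\Pi_\theta$ over the interior is zero for all $\theta$, and differentiating this identity gives $E_\theta\Psi'(\theta)=-E_\theta\{\Psi(\theta)U^T\}$. Therefore
\[
\xi=\bar\Psi(\theta)+\big[{\rm Id}-E_\theta\{\Psi(\theta)U^T\}\big]\,\widetilde\Theta'(M_\theta)(\bar M-M_\theta).
\]
By (M), the values of $\Psi(\theta)$ on different blocks are uncorrelated. By \eqref{psi}, $NL\,{\rm var}\,\bar\Psi(\theta)=I(\theta)^{-1}+O(\epsilon)$, with a constant that does not depend on $L$. By geometric mixing, the second term of $\xi$ has $L^2$ norm at most $C\epsilon'N^{-1/2}$, where $C$ depends on $L$ and $M$ but not on $\epsilon'$. Choosing $\epsilon$ small and then $\epsilon'$ small proves (iii). \done

\sect{5. A PREDICTION SET WITH EXACT COVERAGE}

\noindent For $y\in K'$, write $F_\theta(g)=\int g(z)f(z;\theta,y)\,dz$. We shall construct a function $\chi:\R\to[0,1]$, depending on the data, and a set that contains each $z$ with probability $\chi(z)$ given the data. The coverage is then $\Exy F_\theta(\chi)$. We start with $\chi\equiv1-\alpha$ and add terms that leave this expectation unchanged for every $\theta$.

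With $m=m(\theta,y)$, $v=v(\theta,y)$ and $f=f(\,\cdot\,;\theta,y)$, define $Q_\theta(z)=v+(z-m)^2/\nu$ and the Stein operator
\[
S_\theta h=Q_\theta h'-(1-1/\nu)(z-m)h=(Q_\theta fh)'/f .
\]
In the normal case, $1/\nu$ is read as $0$. Let $\cD$ be the finite-dimensional space of operators $h\mapsto Qh'+Ph$, where $P$ is a polynomial of degree at most one, and $Q$ is constant in the normal case and of degree at most two in the $t$ case. We give $\cD$ any norm.

Let $g$ be a bounded Borel function with $F_\vartheta(g)=0$. With $f$ and $F$ now the density and distribution function under $\vartheta$, define
\[
(S_\vartheta^{-1}g)(z)=\frac{\int_{-\infty}^zgf}{Q_\vartheta(z)f(z)},\qquad
\|g\|_\vartheta=\sup_z\frac{\big|\int_{-\infty}^zgf\big|}{\min\{F(z),1-F(z)\}}\le\|g\|_\infty .
\]
For $h=S_\vartheta^{-1}g$, we use the version of $h'$ for which $S_\vartheta h=g$ everywhere.

\medskip
\noindent{\bf Lemma 3.} {\it Let $h=S_\vartheta^{-1}g$. Then $F_\theta(S_\theta h)=0$ for every $\theta\in\Omega$. Also, for $S\in\cD$,
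\[
\|Sh\|_\infty\le C|S|\,\|g\|_\infty,\qquad |F_\vartheta(Sh)|\le C|S|\,\|g\|_\vartheta ,
\]
where $C$ is uniform for $y\in K'$ and $\vartheta$ in a compact subset of $\Omega$.}

\medskip
\noindent{\it Proof.} For both innovation laws, $\min(F,1-F)/(Q_\vartheta f)\le C/(1+|z|)$. Hence $(1+|z|)|h|\le C\|g\|_\vartheta$, and the equation $S_\vartheta h=g$ gives $|Q_\vartheta h'|\le C\|g\|_\infty$. This proves the first inequality. It also shows that $Q_\theta f(\,\cdot\,;\theta,y)h$ vanishes at $\pm\infty$, so that $F_\theta(S_\theta h)=0$. Finally, $F_\vartheta(Sh)=\int h\{Pf-(Qf)'\}$, and the expression in braces is at most $C|S|(1+|z|)f$ in absolute value. \done

\noindent{\it Estimating the operator.} The map $\theta\mapsto S_\theta$ is polynomial, of degree at most $k_1\ge1$, say. So $\Sigma(\tau)=\Gamma_0(\tau)^{k_1}S_{\Theta(\tau)}$ extends to a homogeneous polynomial map into $\cD$, of some degree $k$. Let $\Sigma[\tau_1,\ldots,\tau_k]$ be the associated symmetric multilinear map. By Lemma 2(i), $\Sigma$ maps $W_\theta$ into $\R S_\theta$. The polarization identity then gives, for every $\theta\in\Omega$,
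\begin{equation}\label{polar}
\Sigma[\tau_1,\ldots,\tau_k]\in\R S_\theta\quad\text{whenever }\tau_1,\ldots,\tau_k\in W_\theta .
\end{equation}

Put
\[
\delta=n^{-0.47},\qquad\omega=n^{-1/4},\qquad N_0=\lceil n^{0.98}\rceil,\qquad J=\lceil2n^{0.01}\rceil .
\]
Fill the time range of Lemma 1 with consecutive blocks. Reserve $N_0$ blocks as a pilot sample. For each of the stages $2,\ldots,J$, reserve $k$ groups of $N_0$ blocks. This uses $O(n^{0.99})$ blocks. Stage 1 receives a run of $N_1$ consecutive remaining blocks, divided into $k$ equal groups, with $N_1L/n\to1$.

In the rest of this section $n$ is large, and the $O(\cdot)$ bounds are deterministic. Their constants do not depend on the data, the stage or the true parameter. Bounds on functions are in the supremum norm.

Let $\tau_0$ be the pilot average of $T$. If $y\notin K'$, or if $\tau_0$ is at distance more than $\delta$ from $\{\tau_\theta:\theta\in K\}$, we stop with $\chi\equiv1-\alpha$. Otherwise put $\Theta_0=\Theta(\tau_0)$. By Lemma 2(ii), $\{\tau_\theta:\theta\in K\}$ has a compact neighbourhood on which $\Gamma_0\neq0$ and $\Theta$ takes values in $\Omega$. All the points at which we evaluate $\Theta$ lie in this neighbourhood.

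Consider a group of $N$ blocks, with statistics $T_1,\ldots,T_N$. Let $\sigma$ be the first $j\le N$ with $|\sum_{i\le j}(T_i-\tau_0)|>2N\delta$. If there is none, put $\sigma=N$ and call the group {\it clean}. Since $T$ is bounded,
\[
T^*:=N^{-1}\sum_{i\le\sigma}T_i=(\sigma/N)\tau_0+O(\delta).
\]
A stage is clean if its $k$ groups are clean. From the groups of a stage, form
\[
\widehat S=\Sigma[T_1^*,\ldots,T_k^*]\big/\Gamma_0(\tau_0)^{k_1}.
\]
By multilinearity,
\begin{equation}\label{close}
\widehat S=\lambda S_{\Theta_0}+O(\delta),
\end{equation}
where $\lambda\in[0,1]$ is the product of the $k$ ratios $\sigma/N$. For a clean stage, $\lambda=1$.

Let $\mathcal F$ be generated by the observations outside the interiors of the blocks of this stage. The event $\{\sigma\ge i\}$ is determined by $\tau_0,T_1,\ldots,T_{i-1}$. So, by (M),
\[
\Exy(T^*\mid\mathcal F)=N^{-1}\sum_{i=1}^N\Pxy(\sigma\ge i\mid\mathcal F)\,E_\theta(T_i\mid{\rm ends})\in W_\theta .
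\]
The $k$ groups are independent given $\mathcal F$. Hence \eqref{polar} gives
\begin{equation}\label{unbiased}
\Exy(\widehat S\mid\mathcal F)\in\R S_\theta\quad\text{for every }\theta\in\Omega .
\end{equation}

\medskip
\noindent{\it One stage.} Each stage starts from a current function $\chi$, a target $\chi^\dagger$ and a point $\vartheta=\Theta_0+O(\delta)$. These are determined by $y$, the pilot sample and the earlier stages, and they satisfy $F_\vartheta(\chi^\dagger)=F_\vartheta(\chi)$. The stage replaces $\chi$ by
\[
\chi^{\rm new}=\chi+\widehat Sh,\qquad h=S_\vartheta^{-1}(\chi^\dagger-\chi).
\]
The function $h$ is $\mathcal F$-measurable. By \eqref{unbiased} and Lemma 3,
\begin{equation}\label{null}
\Exy\{F_\theta(\chi^{\rm new})-F_\theta(\chi)\mid\mathcal F\}=0\quad\text{for every }\theta\in\Omega .
\end{equation}
By \eqref{close} and Lemma 3,
\begin{equation}\label{move}
\begin{gathered}
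\chi^{\rm new}=(1-\lambda)\chi+\lambda\chi^\dagger+R,\\
\|R\|_\infty\le C\delta\|\chi^\dagger-\chi\|_\infty,\qquad
|F_\vartheta(R)|\le C\delta\|\chi^\dagger-\chi\|_\vartheta .
\end{gathered}
\end{equation}
We carry out the stages in order. We stop after completing the first stage that is not clean, or after stage $J$.

\medskip
\noindent{\it The targets.} Let $g(\vartheta,a)$ be the indicator of the shortest interval of probability $a$ under $f(\,\cdot\,;\vartheta,y)$. For the one-sided version, use the lower half-line of probability $a$. Put $a_0=1-\alpha$ and $\chi_0\equiv a_0$, and let $\chi_j$ be the result of stage $j$.

Stage 1 has $\vartheta=\Theta_0$ and target $(1-\omega)g(\Theta_0,a_0)+\omega a_0$. The values of the target and of $\chi_0$ are at distance at least $\omega\min(\alpha,1-\alpha)$ from $0$ and $1$. Since $\delta=o(\omega)$, \eqref{move} shows that $\chi_1$ takes values in $[c\omega,1-c\omega]$ for a constant $c>0$.

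Suppose that stage 1 is clean. Let $\bar T$ be the average of $T$ over its $N_1$ blocks, and put $\hT=\Theta(\bar T)=\Theta_0+O(\delta)$. The differences $T_i^*-\bar T$ are $O(\delta)$ and sum to zero, so the linear terms cancel when the symmetric map $\Sigma[T_1^*,\ldots,T_k^*]$ is expanded about $\bar T$. Thus $\widehat S$ differs from a multiple of $S_{\hT}$ by $O(\delta^2)$. By Lemma 3,
\begin{equation}\label{a1}
a_1:=F_{\hT}(\chi_1)=a_0+O(\delta^2).
\end{equation}
All later stages have $\vartheta=\hT$. We write $g_j=g(\hT,a_j)$.

Stage 2 has target $\chi^\dagger=(1-\omega)g_1+\omega a_1$. As at stage 1, $\chi_2$ takes values in $[0,1]$. The difference $\chi^\dagger-\chi_1$ is bounded. It is $O(\delta)$ outside a set of measure $O(\delta)$ that lies in a fixed bounded interval. Integrating over the lower tail for $z$ below the median, and over the upper tail otherwise, gives $\|\chi^\dagger-\chi_1\|_{\hT}=O(\delta)$. If stage 2 is clean, \eqref{move} therefore yields
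\begin{equation}\label{a2}
\begin{gathered}
\chi_2=(1-\omega)g_1+\omega\psi_2,\qquad\psi_2=a_0+O(\delta/\omega),\\
a_2:=F_{\hT}(\psi_2)=a_0+O(\delta^2/\omega).
\end{gathered}
\end{equation}

Put $\omega_1=1-\omega$ and $\omega_j=2^{1-j}\omega$ for $j\ge2$, so that $\sum_{i<j}\omega_i+2\omega_j=1$ for $j\geq2$. Suppose inductively that, after $j\ge2$ clean stages,
\begin{equation}\label{form}
\chi_j=\sum_{i<j}\omega_ig_i+2\omega_j\psi_j,\qquad a_j:=F_{\hT}(\psi_j),
\end{equation}
with $\|\psi_j-a_0\|_\infty\le\frac12\min(\alpha,1-\alpha)$. Stage $j+1$ has target $\chi_j+\omega_j(g_j-\psi_j)$. By \eqref{move},
\[
\chi_{j+1}=\sum_{i<j}\omega_ig_i+\omega_j\{\lambda g_j+(2-\lambda)\psi_j+O(\delta)\}.
\]
The expression in braces lies in $[0,2]$, so $\chi_{j+1}$ takes values in $[0,1]$. If the stage is clean, then \eqref{form} holds for $j+1$ with $\psi_{j+1}=\psi_j+O(\delta)$. As $\delta/\omega+J\delta\to0$, the induction continues up to stage $J$. Since $\delta^2/\omega\le\delta$, we also obtain from \eqref{a2} that
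\begin{equation}\label{aj}
a_j=a_0+O(j\delta)\qquad(2\le j\le J).
\end{equation}

\medskip
\noindent{\it The prediction set.} Let $U_0$ be uniform on $(0,1)$. Let $Z$ equal $j$ with probability $\omega_j$ for $1\le j<J$, and equal $J$ with probability $2\omega_J$. These variables are independent of each other and of the data.

If all $J$ stages are carried out and are clean, $\cC_n$ is the set with indicator $g_Z$ when $Z<J$, and is $\{z:\psi_J(z)>U_0\}$ when $Z=J$. In every other case $\cC_n=\{z:\chi(z)>U_0\}$, where $\chi$ is the last function constructed. Let $G_n$ be the event that all $J$ stages are carried out and are clean, and that $Z<J$.

In all cases, $z$ belongs to $\cC_n$ with probability $\chi(z)$ given the data. Whether a stage is carried out is measurable with respect to its $\sigma$-field $\mathcal F$. Summing \eqref{null} over the stages therefore gives
\begin{equation}\label{exact}
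\Pxy(Y_{n+1}\in\cC_n)=\Exy F_\theta(\chi)=1-\alpha
\end{equation}
for every $\theta\in\Omega$, $x$ and $y$.

\sect{6. EXPECTED LENGTH OF THE EXACT PREDICTION SET}

\noindent Let $\theta\in K$ and $x,y\in K'$. The bounds below are uniform in these quantities. By Lemma 1, they apply equally to the stationary process given $Y^{(n)}=y$.

Let $\mathcal E$ be the event that, in the pilot sample and in every group, all partial sums of $T_i-\tau_\theta$ have norm at most $N\delta$, where $N$ is the size of that sample or group. To bound the probability of $\mathcal E^c$ for the stationary process, split each sample or group into residue classes modulo $B=\lceil n^{0.02}\rceil$. The blocks in one class are within $O(n\varrho^{B})$ of being independent, in total variation. For independent blocks, Hoeffding's inequality bounds the probability that a given partial sum within a class has norm above $N\delta/B$ by $C\exp(-cN\delta^2/B)$. Here $N\delta^2/B$ is at least of order $n^{0.02}$. A union bound and Lemma 1 give, for some $c>0$,
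\[
\Pxy(\mathcal E^c)=O\{\exp(-cn^{0.02})\}.
\]
On $\mathcal E$ we have $|\tau_0-\tau_\theta|\le\delta$, and every group is clean. So, for large $n$,
\[
\Pxy(G_n^c)\le\Pxy(\mathcal E^c)+2\omega_J\le\exp(-n^{0.01}).
\]

On $G_n$, write $\cC_n=[\ell_n,u_n]$. These endpoints are uniformly bounded. Let $\xi$ be the bounded variable of Lemma 2(iii), formed from the stage 1 blocks. On $G_n\cap\mathcal E$ we have $\xi=O(\delta)$ and $\hT-\theta=\xi+O(\delta^2)$. Hence
\[
u_n-u_\alpha=(\partial u_\alpha/\partial\theta)^T\xi+O(\delta^2+|a_Z-a_0|).
\]
By \eqref{a1} and \eqref{aj}, the mean square of the remainder on this event is
\[
O\Big(\delta^4+\sum_{j\ge2}\omega_jj^2\delta^2\Big)=O(\delta^4+\omega\delta^2)=o(n^{-1}).
\]
In the same way, $\Exy(|u_n-u_\alpha|^31_{G_n})=O(\delta^3)=o(n^{-1})$. Since $N_1L/n\to1$, Lemmas 1 and 2(iii) now give
\begin{equation}\label{second}
n\,\Exy\{(u_n-u_\alpha)^21_{G_n}\}
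=\Big(\frac{\partial u_\alpha}{\partial\theta}\Big)^TI(\theta)^{-1}\frac{\partial u_\alpha}{\partial\theta}+O(\eta)+o(1).
\end{equation}
The constant in $O(\eta)$ depends only on the model, $\alpha$, $K$ and $K'$. The same statements hold for $\ell_n$, and for $z_n$ in the one-sided version.

We have not computed the means of the endpoints, or the conditional bias of $\hT$. Exact coverage makes this unnecessary, by the cancellation that Kabaila and Syuhada (2010) observed. Write $f=f(\,\cdot\,;\theta,y)$. Since $f(\ell_\alpha)=f(u_\alpha)$, on $G_n$ we have
\begin{align*}
\int_{\ell_n}^{u_n}f={}&1-\alpha+f(u_\alpha)\{(u_n-\ell_n)-(u_\alpha-\ell_\alpha)\}\\
&+\tfrac12f'(u_\alpha)(u_n-u_\alpha)^2-\tfrac12f'(\ell_\alpha)(\ell_n-\ell_\alpha)^2\\
&+O\big(|u_n-u_\alpha|^3+|\ell_n-\ell_\alpha|^3\big).
\end{align*}
Multiply by $1_{G_n}$ and take expectations. By \eqref{exact}, the left side has expectation $1-\alpha+O\{\Pxy(G_n^c)\}$. Using \eqref{second}, we obtain
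\begin{equation}\label{final}
\Exy\big(|\cC_n|1_{G_n}\big)=u_\alpha-\ell_\alpha+\frac{\kappa(u_\alpha)-\kappa(\ell_\alpha)+O(\eta)+o(1)}{n}.
\end{equation}
Expanding $\int_{-\infty}^{z_n}f$ instead gives $\Exy(z_n1_{G_n})=z_\alpha+\{\kappa(z_\alpha)+O(\eta)+o(1)\}/n$.

It remains to remove the dependence on $K$, $K'$ and $\eta$. Let $K_j$ and $K_j'$ be increasing compact sets whose interiors exhaust $\Omega_0$ and $\R^p$. Choose $\eta_j$ so that the term $O(\eta_j)$ in \eqref{final} is at most $1/j$ in absolute value. Then choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the construction for $(K_j,K_j',\eta_j)$ is valid, the bound for $G_n^c$ holds, and the term $o(1)$ is at most $1/j$ in absolute value. Use the $j$th construction when $n_j\le n<n_{j+1}$. For $n<n_1$, use $\chi\equiv1-\alpha$ and let $G_n$ be empty. Each of these sets satisfies \eqref{exact}, and the proof of Theorem 2 is complete. \done

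If $\cC_n$ is replaced by a single point whenever $G_n$ fails, the result is always a bounded interval. For $\theta\in\Omega_0$, its conditional mean length is \eqref{KS} up to $o(n^{-1})$, and its conditional coverage error is eventually at most $\exp(-n^{1/100})$. For ARCH($p$) with $p\ge2$ and given initial values, Theorem 1(b) shows that no interval that is always bounded can make this error vanish on an open set of parameter values.

\sect{REFERENCES}

\noindent ALMEIDA, M.P. and GIDAS, B. (1993) A variational method for estimating the parameters of MRF from complete or incomplete data. {\it Annals of Applied Probability} 3, 103--136.

\noindent BARNDORFF-NIELSEN, O.E. and COX, D.R. (1996) Prediction and asymptotics. {\it Bernoulli} 2, 319--340.

\noindent BERAN, R. (1990) Calibrating prediction regions. {\it Journal of the American Statistical Association} 85, 715--723.

\noindent DAI, D., WU, K. and POLITIS, D.N. (2026) Distributional conformal prediction for Markov processes. arXiv:2605.24848.

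\noindent DURBIN, J. (1960) Estimation of parameters in time-series regression models. {\it Journal of the Royal Statistical Society, Series B} 22, 139--153.

\noindent EBNER, B., FISCHER, A., GAUNT, R.E., PICKER, B. and SWAN, Y. (2023) Stein's method of moments. arXiv:2305.19031.

\noindent FITZSIMMONS, P.J. (1998) Markov processes with identical bridges. {\it Electronic Journal of Probability} 3, paper 12.

\noindent HAIRER, M. and MATTINGLY, J.C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In {\it Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Basel: Birkh\"auser.

\noindent HALMOS, P.R. (1946) The theory of unbiased estimation. {\it Annals of Mathematical Statistics} 17, 34--43.

\noindent KABAILA, P. (1999) The relevance property for prediction intervals. {\it Journal of Time Series Analysis} 20, 655--662.

\noindent KABAILA, P. and SYUHADA, K. (2008) Improved prediction limits for AR($p$) and ARCH($p$) processes. {\it Journal of Time Series Analysis} 29, 213--223.

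\noindent KABAILA, P. and SYUHADA, K. (2010) The asymptotic efficiency of improved prediction intervals. {\it Statistics and Probability Letters} 80, 1348--1353. arXiv:0901.1911.

\noindent LINNIK, Yu.V. (1968) {\it Statistical Problems with Nuisance Parameters.} Providence: American Mathematical Society.

\noindent McLEISH, D.L. (1975) A maximal inequality and dependent strong laws. {\it Annals of Probability} 3, 829--839.

\noindent PHILLIPS, P.C.B. (1979) The sampling distribution of forecasts from a first-order autoregression. {\it Journal of Econometrics} 9, 241--261.

\noindent RHEE, C.-H. and GLYNN, P.W. (2015) Unbiased estimation with square root convergence for SDE models. {\it Operations Research} 63, 1026--1043.

\noindent STEIN, C. (1986) {\it Approximate Computation of Expectations.} Hayward: Institute of Mathematical Statistics.

\noindent TIAN, Q., NORDMAN, D.J. and MEEKER, W.Q. (2022) Methods to compute prediction intervals: a review and new results. {\it Statistical Science} 37, 580--597.

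\noindent VIDONI, P. (2004) Improved prediction intervals for stochastic process models. {\it Journal of Time Series Analysis} 25, 137--154.

\noindent WIJSMAN, R.A. (1958) Incomplete sufficient statistics and similar tests. {\it Annals of Mathematical Statistics} 29, 1028--1045.

\end{document}
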